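\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[All-order expansions for unbounded claims]{All-order asymptotic
expansion of dual control problems for unbounded claims in markets with
continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}


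\begin{abstract}
We expand the exponential indifference price of an unbounded claim to
arbitrary order in the risk aversion $\alpha$. Traded prices are
continuous semi-martingales admitting an equivalent local martingale
measure of finite entropy, the filtration is arbitrary, and all moments
are taken under the minimal entropy martingale measure. The $n$th
coefficient is at most $C^{n}$ times the $n$th absolute moment of the
claim, with $C$ an absolute constant, and the remainder obeys a
non-asymptotic bound of a similar kind. In particular, $n$ terms leave an
error $O(\alpha^{n})$ if the claim has $n+1$ moments and its positive part
has some exponential moment. No weaker condition on the law of the claim
suffices in all markets. Every unbounded law with all moments finite is
the law of a claim whose series diverges. For claims with two-sided
exponential moments, a suitable truncation is nevertheless exponentially
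accurate. This extends the first-order expansion of Monoyios, and shows
that its $O(\alpha^{2})$ error term needs more than square-integrability.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In this article we study, for small risk aversion $\alpha$, the
entropy-penalised control problem
\begin{equation}
\sup_{\Q}\Big\{\E^{\Q}[F]-\frac1\alpha I_{0}(\Q|\Q^{0})\Big\}.
\label{eq:dual}
\end{equation}
Here $F$ is the payoff of a claim, $\Q$ ranges over the martingale
measures of an incomplete market, $I_{0}$ is relative entropy and $\Q^{0}$
is the minimal entropy martingale measure (MEMM). The problem is dual to
the one defining the seller's exponential indifference price
$p_{0}(\alpha)$. Throughout, $\E$, $\E_{t}=\E[\,\cdot\,|\F_{t}]$ and
$L^{r}$ refer to $\Q^{0}$.

In an It\^o process market the control in \eqref{eq:dual} is a Brownian
drift, confined to the directions which cannot be traded. Monoyios
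\cite{mon13}, building on Davis \cite{davis06}, analysed such drifts by
Malliavin--Bismut calculus. His expansion \cite[Theorems 3.1 and
5.1]{mon13} gives for the price process
\begin{equation}
p_{t}(\alpha)=\E_{t}[F]+\frac\alpha2\E_{t}\big[(L_{T}-L_{t})^{2}\big]
+O(\alpha^{2}),
\label{eq:mon}
\end{equation}
where $L$ is the unhedgeable part in the Kunita--Watanabe decomposition of
$F$. It is stated for square-integrable claims with some regularity as
functionals of the Brownian path. If the drift is unconstrained and $F$ is
bounded, the formula of Bou\'e and Dupuis \cite{bd98} turns the value into
a cumulant generating function, and all further terms can be read off.
With the constraint there is in general no such formula.

Most other general results concern bounded claims. The zero risk aversion
limit of prices and hedges is treated by Mania and Schweizer \cite{ms05}
and Becherer \cite{bech06}, and the first correction by Kallsen and
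Rheinl\"ander \cite{kr11}. M\'enass\'e and Tankov \cite{mt15} bound the
error of the first correction non-asymptotically, for a class of bounded
claims in exponential L\'evy models. The strongest higher-order result we
know is that of Kramkov and Pulido \cite[Theorem 3.2]{kp16}. They expand
solutions of purely quadratic Brownian backward equations, a class which
includes the equation for the price, in convergent power series. They
require the martingale $\E_{\cdot}[F]$ to have bounded mean oscillation
(BMO). More recently, Anthropelos, Kardaras and Stefanakis \cite{aks26}
reached fourth order for the value function of a logarithmic investor with
a small liability, and Hanetho \cite{han26} obtained a first-order
expansion over compact sets of discrete-time strategies. To our knowledge,
no all-order expansion is available in general markets for claims outside
BMO.

We assume that traded prices are continuous and that the MEMM exists and
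is equivalent to the physical measure. The filtration is arbitrary, so
non-traded risks may jump, and the claim needs no regularity. The
coefficients of our expansion are processes $K^{(n)}(F)$, defined by a
recursion, which we call \emph{hedged cumulants}. Our first contribution
is the moment inequality
\begin{equation}
|K^{(n)}_{t}(F)|\le C^{n}\,\E_{t}\big[|F|^{n}\big],\qquad F\in L^{n},
\label{eq:intromom}
\end{equation}
with an absolute constant $C$ (Theorem \ref{thm:moment}). Estimating each
step of the recursion by the Burkholder--Davis--Gundy inequality would
cost an additional power of $n!$.

The second and main contribution is Theorem \ref{thm:main}. For all
$n\ge1$, $F\in L^{n}$ and $\alpha>0$,
\begin{equation}
\Big|p_{t}(\alpha)-\sum_{k=1}^{n}\alpha^{k-1}K^{(k)}_{t}(F)\Big|
\le\frac{C^{n}}{\alpha}\,\E_{t}\big[\Psi_{n}(\alpha F)\big],
\label{eq:intromain}
\end{equation}
where
\begin{equation}
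\Psi_{n}(x):=|x|^{n}\wedge|x|^{n+1}+e^{x}\one_{\{x>1\}}.
\label{eq:Psi}
\end{equation}
The error is thus $O(\alpha^{n})$ when $F\in L^{n+1}$ and
$\E[e^{aF}]<\infty$ for some $a>0$. The case $n=2$ is \eqref{eq:mon}.
Because the dependence on $n$ is explicit, $n$ may grow as
$\alpha\downarrow0$. This gives an error $e^{-c/\alpha}$ when $|F|$ has an
exponential moment. Under more moments we also expand the gains of the
optimal hedge (Proposition \ref{prop:hedge}).

The third contribution is to show that these bounds are sharp for each
individual law of $F$ (Theorem \ref{thm:sharp}). In a market driven by two
Brownian motions, every unbounded law with all moments finite is carried
by a claim whose series diverges for all $\alpha>0$. So the convergent
expansion of \cite{kp16} cannot be extended to our class of claims. Our
integrability conditions are also necessary for the error $O(\alpha^{n})$
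to hold in all markets. In Example \ref{ex:counter} the hypotheses of
\cite[Theorem 5.1]{mon13} hold, but the error in \eqref{eq:mon} has size
$\alpha^{3/2+o(1)}$. That theorem therefore needs an additional
integrability assumption.

Several ingredients are borrowed. With no traded asset, our recursion is a
form of the cumulant recursion of Lacoin, Rhodes and Vargas \cite{lrv23}
and Friz, Gatheral and Radoi\v ci\'c \cite{fgr22}, extended to jumps by
Fukasawa and Matsushita \cite{fm21}. In a Brownian filtration it is the
recursion of \cite{kp16}, and we sum it for small bounded claims as they
do. Our martingale estimates adapt classical arguments of Garsia and
Fefferman \cite{garsia73,dm82}. Stopping a candidate hedge and a candidate
density to obtain matching primal and dual bounds is a device used in
\cite{mt15,aks26}.

The paper is arranged as follows. Section \ref{sec:cum} defines the hedged
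cumulants and proves \eqref{eq:intromom}. Section \ref{sec:cp} expands the
control problem, and Section \ref{sec:iv} transfers the result to prices
and hedges. Section \ref{sec:app} contains applications and the sharpness
results.

\section{Hedged cumulants}
\label{sec:cum}

In this section and the next,
$(\Omega,\F_{T},(\F_{t})_{0\le t\le T},\Q^{0})$ is any filtered
probability space satisfying the usual conditions, with $\F_{0}$ trivial,
and $S$ is a continuous $\R^{d}$-valued local martingale. Semi-martingales
are c\`adl\`ag, with $[Y]_{0}=\Delta Y_{0}=0$. An \emph{increasing
process} $V$ is adapted, c\`adl\`ag, non-negative and non-decreasing, with
$V_{0-}:=0$. The exponent conjugate to $r$ is $r'$.

We quote two inequalities for a martingale $M$. The first is due to
Burkholder \cite{burk88}:
\begin{equation}
\|[M]_{T}^{1/2}\|_{r}\le(\max(r,r')-1)\|M_{T}\|_{r},\qquad 1<r<\infty.
\label{eq:burk}
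\end{equation}
The second, for $M$ continuous and null at zero, is due to B.~Davis
\cite{davis76} and Carlen and Kr\'ee \cite{ck91}:
\begin{equation}
\|M_{T}\|_{r}\le2\sqrt r\,\|[M]_{T}^{1/2}\|_{r},\qquad 2\le r<\infty.
\label{eq:davis}
\end{equation}

\subsection{The recursion}

Let $Y$ be a semi-martingale. Denote by $\Pi Y=\theta\cdot S$ the
Kunita--Watanabe projection on $S$ of its continuous local martingale
part, and put $Y^{\perp}:=Y-Y_{0}-\Pi Y$. Since $S$ is continuous,
\[
[Y^{\perp},S]=0,\qquad [Y]=[\Pi Y]+[Y^{\perp}],\qquad
\Delta Y^{\perp}=\Delta Y.
\]
Define symmetric multilinear brackets by
\[
B_{2}(Y^{1},Y^{2}):=[Y^{1\perp},Y^{2\perp}],\qquad
B_{m}(Y^{1},\dots,Y^{m}):=\sum_{s\le\cdot}\Delta Y^{1}_{s}\cdots
\Delta Y^{m}_{s}\quad(m\ge3).
\]
If $B=B_{m}(Y^{1},\dots,Y^{m})$ has integrable variation, set
\[
D_{m}(Y^{1},\dots,Y^{m})_{t}:=\E_{t}[B_{T}-B_{t}].
\]
The hedged cumulants $K^{(n)}=K^{(n)}(F)$ are given by
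$K^{(1)}_{t}:=\E_{t}[F]$ and
\begin{equation}
K^{(n)}:=\sum_{m=2}^{n}\frac1{m!}
\sum_{\substack{k_{1}+\dots+k_{m}=n\\k_{i}\ge1}}
D_{m}\big(K^{(k_{1})},\dots,K^{(k_{m})}\big),\qquad n\ge2.
\label{eq:rec}
\end{equation}
In a Brownian filtration only $m=2$ contributes.

We also need a multilinear version. Given $F_{1},\dots,F_{k}$ and an
interval of integers $J\subset\{1,\dots,k\}$, put
$K_{\{i\}}:=\E_{\cdot}[F_{i}]$ and, for $|J|\ge2$,
\begin{equation}
K_{J}:=\sum_{m\ge2}\frac1{m!}\sum D_{m}(K_{J_{1}},\dots,K_{J_{m}}).
\label{eq:recJ}
\end{equation}
The inner sum is over all ways of cutting $J$ into $m$ consecutive
non-empty intervals. Then $K(F_{1},\dots,F_{k}):=K_{\{1,\dots,k\}}$ is
linear in each argument, and $K^{(k)}(F)=K(F,\dots,F)$. The estimates
below show, inductively, that all these processes are well defined where
we use them.

\subsection{Estimates for the brackets}

We say that a random variable $\xi\ge0$ \emph{dominates} an increasing
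process $V$ if
\[
\E_{\tau}[V_{T}-V_{\tau-}]\le\E_{\tau}[\xi]
\quad\text{for every stopping time }\tau\le T.
\]
The following is Garsia's lemma \cite{garsia73,dm82}, in the form we need.

\begin{lemma}
\label{lem:garsia}
Let $\xi$ dominate $V$.
\begin{itemize}
\item[(i)] If $v$ is an increasing process, then $v_{T}\xi$ dominates
$\int v\ud V$.
\item[(ii)] For $1\le r<\infty$ and every stopping time $\tau\le T$,
\[
\E_{\tau}[(V_{T}-V_{\tau-})^{r}]\le r^{r}\,\E_{\tau}[\xi^{r}].
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $x>0$ let $\rho_{x}:=\inf\{s\in[\tau,T]:v_{s}\ge x\}\wedge T$. Then
$\{v_{T}\ge x\}\in\F_{\rho_{x}}$ and
\[
\int_{[\tau,T]}v\ud V=\int_{0}^{\infty}\one_{\{v_{T}\ge x\}}
(V_{T}-V_{\rho_{x}-})\ud x.
\]
Conditioning the integrand on $\F_{\rho_{x}}$ gives (i).

For (ii) we may take $r>1$. Fix $c>0$ and put
$w:=c\wedge((V-V_{\tau-})\one_{[\tau,T]})$. Then
$w_{T}^{r}\le r\int_{[\tau,T]}w^{r-1}\ud V$, so (i) gives
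$\E_{\tau}[w_{T}^{r}]\le r\E_{\tau}[w_{T}^{r-1}\xi]$. Apply H\"older's
inequality and let $c\uparrow\infty$.
\end{proof}

When $[Y]_{T}$ is integrable, define the increasing process
\[
Y^{\#}_{t}:=\Big(\sup_{s\le t}\E_{s}\big[[Y]_{T}-[Y]_{s}\big]
+\sup_{s\le t}|\Delta Y_{s}|^{2}\Big)^{1/2},
\]
a version of the sharp maximal function. For all stopping times $\tau$,
\begin{equation}
\E_{\tau}\big[[Y]_{T}-[Y]_{\tau-}\big]\le(Y^{\#}_{\tau})^{2}.
\label{eq:sharp}
\end{equation}
We measure $Y$ by its square function for small exponents and by its sharp
function for large ones:
\[
\|Y\|_{(r)}:=\|\nu_{r}(Y)\|_{r},\qquad
\nu_{r}(Y):=\begin{cases}[Y]_{T}^{1/2},&1<r<4,\\
Y^{\#}_{T},&4\le r\le\infty.\end{cases}
\]
With this choice the constants in Lemma \ref{lem:step} stay bounded as
$r\to\infty$.

\begin{lemma}
\label{lem:dom}
Let $m\ge2$, $1<r_{i}\le\infty$, $\sum_{i}1/r_{i}\le1$ and
$\|Y^{i}\|_{(r_{i})}<\infty$. Then the variation process of
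$B_{m}(Y^{1},\dots,Y^{m})$ is dominated by
$\sqrt2\prod_{i}\nu_{r_{i}}(Y^{i})$.
\end{lemma}

\begin{proof}
Let $V$ be the variation process of $B_{2}(Y^{1},Y^{2})$. For a positive
measurable process $g$, the Kunita--Watanabe inequality gives
\begin{equation}
V_{T}-V_{\tau-}\le\Big(\int_{[\tau,T]}g\ud[Y^{1}]\Big)^{1/2}
\Big(\int_{[\tau,T]}g^{-1}\ud[Y^{2}]\Big)^{1/2}.
\label{eq:kw}
\end{equation}
If $r_{1},r_{2}<4$, the claim for $m=2$ follows with $g=1$. If
$r_{1},r_{2}\ge4$, take $g=1$ again. The conditional Cauchy--Schwarz
inequality and \eqref{eq:sharp} give
\[
\E_{\tau}[V_{T}-V_{\tau-}]\le Y^{1\#}_{\tau}Y^{2\#}_{\tau}
\le\E_{\tau}[Y^{1\#}_{T}Y^{2\#}_{T}].
\]
By symmetry, the remaining case is $r_{1}<4\le r_{2}$. For $\epsilon>0$
put
\[
a:=(\epsilon+[Y^{1}])^{1/2}\one_{[\tau,T]},\qquad w:=\epsilon+Y^{2\#},
\]
and take $g=w/a$ on $[\tau,T]$. The first integral in \eqref{eq:kw} is at
most $2w_{T}a_{T}$. By Fubini's theorem and the monotonicity of $w$, the
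second is at most
\[
\int_{[\tau,T]}\frac{[Y^{2}]_{T}-[Y^{2}]_{u-}}{w_{u}}\ud a_{u}.
\]
By \eqref{eq:sharp}, the optional projection of this integrand is at most
$w$. So the $\F_{\tau}$-conditional expectation of the second integral is
at most $\E_{\tau}[w_{T}a_{T}]$. The Cauchy--Schwarz inequality yields
$\E_{\tau}[V_{T}-V_{\tau-}]\le\sqrt2\,\E_{\tau}[w_{T}a_{T}]$, and we let
$\epsilon\downarrow0$.

For $m\ge3$, put $v_{s}:=\prod_{i\ge3}\sup_{u\le s}|\Delta Y^{i}_{u}|$.
Then $|\mathrm dB_{m}|\le v\ud V$ and
$v_{T}\le\prod_{i\ge3}\nu_{r_{i}}(Y^{i})$, so Lemma \ref{lem:garsia}(i)
completes the proof.
\end{proof}

\begin{lemma}
\label{lem:step}
{\rm(i)} For $1<r\le\infty$, we have
$\|\E_{\cdot}[F]\|_{(r)}\le17r'\|F\|_{r}$.

{\rm(ii)} In the setting of Lemma \ref{lem:dom}, put
$U:=D_{m}(Y^{1},\dots,Y^{m})$, $1/r:=\sum_{i}1/r_{i}$ and
$b:=\prod_{i}\|Y^{i}\|_{(r_{i})}$. Then $\|U_{t}\|_{r}\le\sqrt2\,b$ for
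all $t$. If $r>1$, then also $\|U\|_{(r)}\le17r'b$.
\end{lemma}

\begin{proof}
For $r<4$ we have $\max(r,r')\le3r'$. For $r\ge4$, Doob's inequality in
$L^{r/2}$ shows that $\xi^{\star}:=\sup_{t}(\E_{t}[\xi^{2}])^{1/2}$
satisfies $\|\xi^{\star}\|_{r}\le\sqrt2\|\xi\|_{r}$. Part (i) follows from
\eqref{eq:burk} if $r<4$, and from
$(\E_{\cdot}[F])^{\#}_{T}\le\sqrt5F^{\star}$ if $r\ge4$.

For (ii), let $B$ be the bracket, $V$ its variation process and $\xi$ the
dominating variable of Lemma \ref{lem:dom}. H\"older's inequality gives
$\|\xi\|_{r}\le\sqrt2\,b$. Since $|U_{t}|\le\E_{t}[\xi]$, the first claim
follows.

Write $U=M-B$ with $M:=\E_{\cdot}[B_{T}]$. If $1<r<4$, then
$[U]_{T}^{1/2}\le[M]_{T}^{1/2}+V_{T}$. So \eqref{eq:burk} and Lemma
\ref{lem:garsia}(ii) give
\[
\|U\|_{(r)}\le\max(r,r')\|V_{T}\|_{r}\le12r'\|\xi\|_{r}\le17r'b.
\]
If $r\ge4$, note that $\E_{t}[[M]_{T}-[M]_{t}]$ is the conditional
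variance of $B_{T}-B_{t}$. Hence
\[
\E_{t}\big[[U]_{T}-[U]_{t}\big]\le4\E_{t}[(V_{T}-V_{t})^{2}]
\le16\E_{t}[\xi^{2}].
\]
Also $|\Delta U|\le2\xi^{\star}$. Thus
$U^{\#}_{T}\le\sqrt{20}\,\xi^{\star}$ and
$\|U\|_{(r)}\le\sqrt{80}\,b$.
\end{proof}

\subsection{The moment inequality}

Fix the constants $C_{0}:=3\cdot34^{2}$ and $C_{1}:=10^{4}>eC_{0}$.

\begin{proposition}
\label{prop:multi}
Let $1<r_{i}\le\infty$ and $F_{i}\in L^{r_{i}}$, $i=1,\dots,k$. Put
$1/r:=\sum_{i}1/r_{i}$, $b:=\prod_{i}\|F_{i}\|_{r_{i}}$ and
$K:=K(F_{1},\dots,F_{k})$.
\begin{itemize}
\item[(i)] If $r\ge2$, then $\|K\|_{(r)}\le C_{0}^{k}b$ and
$\|K_{t}\|_{r}\le C_{0}^{k}b$ for all $t$.
\item[(ii)] If $r=1$ and $\max_{i}r_{i}\le N<\infty$, then
$\|K_{t}\|_{1}\le C_{0}^{k}e^{N}b$ for all $t$.
\end{itemize}
\end{proposition}

\begin{proof}
Define $a_{1}:=1$ and
$a_{j}:=\sum_{m\ge2}\frac1{m!}\sum_{j_{1}+\dots+j_{m}=j}a_{j_{1}}\cdots
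a_{j_{m}}$. The sums $s_{j}:=\sum_{i\le j}3^{-i}a_{i}$ satisfy
$s_{j+1}\le\frac13+e^{s_{j}}-1-s_{j}$. By induction $s_{j}\le\frac12$, so
$a_{j}\le3^{j}$.

For an interval $J$ of length $j$, let $x_{J}:=\sum_{i\in J}1/r_{i}$. When
$x_{J}<1$, put
\[
\omega_{J}:=1\quad\text{if }x_{J}\le\tfrac12,\qquad
\omega_{J}:=\prod_{l=1}^{j}\frac N{k-l}\quad\text{if }x_{J}>\tfrac12.
\]
The second alternative occurs only in case (ii). There $x_{J}<1$ exactly
when $j<k$. Moreover $N\ge k$, so every factor is at least one. We claim
that, whenever $x_{J}<1$,
\begin{equation}
\|K_{J}\|_{(1/x_{J})}\le a_{j}\,34^{2j-1}\,\omega_{J}
\prod_{i\in J}\|F_{i}\|_{r_{i}}.
\label{eq:induct}
\end{equation}
The constant in Lemma \ref{lem:step} at the exponent $1/x_{J}$ is
$17/(1-x_{J})$. It is at most $34$ if $x_{J}\le\frac12$. Otherwise it is
at most $17N/(k-j)$, because
$1-x_{J}=\sum_{i\notin J}1/r_{i}\ge(k-j)/N$. This proves
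\eqref{eq:induct} for $j=1$.

Now let $j\ge2$ and cut $J$ into $J_{1},\dots,J_{m}$. At most one piece
has $x_{J_{l}}>\frac12$, and none has if $x_{J}\le\frac12$. Every piece
has length at most $j-1$. Therefore
\[
\frac{17}{1-x_{J}}\prod_{l=1}^{m}\omega_{J_{l}}\le34\,\omega_{J}.
\]
Apply Lemma \ref{lem:step}(ii) to each term of \eqref{eq:recJ}. Since
$1+\sum_{l}(2|J_{l}|-1)\le2j-1$, we obtain \eqref{eq:induct} by induction.

In case (i), \eqref{eq:induct} with $J=\{1,\dots,k\}$ is the first
assertion. The bound on $\|K_{t}\|_{r}$ is trivial for $k=1$. For $k\ge2$,
in both cases, apply the first estimate of Lemma \ref{lem:step}(ii) to
\eqref{eq:recJ} with $J=\{1,\dots,k\}$, and use \eqref{eq:induct} for the
pieces. The product of their weights is $1$ in case (i). In case (ii) at
most one weight differs from $1$, and it is at most
$N^{k-1}/(k-1)!\le e^{N}$.
\end{proof}

By (ii) and multilinearity, $F\mapsto K^{(n)}_{0}(F)$ is continuous on
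$L^{n}$.

The recursion is also local in time. We have
$\Pi(h\cdot Y)=h\cdot\Pi Y$ for bounded predictable $h$. Taking
$h=\one_{E}\one_{(t,T]}$ with $E\in\F_{t}$, induction gives, on $[t,T]$,
\begin{equation}
K^{(n)}(\one_{E}F)=\one_{E}K^{(n)}(F),\qquad
K^{(n)}(F-\E_{t}[F])=K^{(n)}(F),
\label{eq:local}
\end{equation}
the first identity for $n\ge1$ and the second for $n\ge2$.

\begin{theorem}
\label{thm:moment}
For $n\ge1$, $F\in L^{n}$ and $0\le t\le T$,
\[
|K^{(n)}_{t}(F)|\le C_{1}^{n}\,\E_{t}\big[|F|^{n}\big].
\]
For $n\ge2$, one may replace $F$ by $F-\E_{t}[F]$ on the right.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, apply Proposition
\ref{prop:multi}(ii) with $k=N=r_{i}=n$ and $F_{i}=\one_{E}F$, for
arbitrary $E\in\F_{t}$, and use \eqref{eq:local}.
\end{proof}

\section{Asymptotics of the control problem}
\label{sec:cp}

Let $\mathbf M_{b}$ be the set of probability measures $\Q\sim\Q^{0}$ for
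which $S$ is a local martingale and $\log(\mathrm d\Q/\mathrm d\Q^{0})$ is
bounded. If $Z^{\Q}$ is the density process, write
$I_{t}(\Q|\Q^{0}):=\E^{\Q}_{t}[\log(Z^{\Q}_{T}/Z^{\Q}_{t})]$. Let
$\Theta_{b}$ be the set of $S$-integrable $\theta$ for which
$\theta\cdot S$ is bounded. For $F\in L^{1}$, the dual and primal values
at unit risk aversion are
\begin{align*}
\underline\Lambda_{t}(F)&:=\esssup_{\Q\in\mathbf M_{b}}
\big\{\E^{\Q}_{t}[F]-I_{t}(\Q|\Q^{0})\big\},\\
\overline\Lambda_{t}(F)&:=\essinf_{\theta\in\Theta_{b}}
\log\E_{t}\big[e^{F-\int_{t}^{T}\theta\ud S}\big].
\end{align*}
If $\Q\in\mathbf M_{b}$ and $\theta\cdot S$ is a $\Q$-martingale, Jensen's
inequality under $\Q$ gives
\begin{equation}
\E^{\Q}_{t}[F]-I_{t}(\Q|\Q^{0})\le
\log\E_{t}\big[e^{F-\int_{t}^{T}\theta\ud S}\big].
\label{eq:weak}
\end{equation}
In particular $\underline\Lambda\le\overline\Lambda$. We expand both
values, so we need neither a duality theorem nor the existence of
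optimisers.

\begin{theorem}
\label{thm:control}
There is an absolute constant $C\ge1$ with the following property. Let $S$
be a continuous local martingale, $n\ge1$, $F\in L^{n}$ and $0\le t\le T$.
Then, for both $\Lambda=\underline\Lambda$ and
$\Lambda=\overline\Lambda$,
\[
\Big|\Lambda_{t}(F)-\sum_{k=1}^{n}K^{(k)}_{t}(F)\Big|
\le C^{n}\,\E_{t}[\Psi_{n}(F)].
\]
Here $\Psi_{n}$ is given by \eqref{eq:Psi}, and the right-hand side may be
infinite.
\end{theorem}

\begin{remark}[Heuristics]
Suppose that $F=\pm\xi$, where $\xi$ can be replicated and the sign is
decided by an independent fair coin which cannot be hedged. The value is
then $\E[\log\cosh\xi]$; see Section \ref{sec:app}. The Taylor series of
$\log\cosh$ has radius $\pi/2$. One should therefore sum the series where
the claim is small, and estimate the rest directly. In general, small and
large values of the claim interact through the hedge, whose gains may be
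unbounded even when the claim is bounded. We stop the gains at level
$n+1$. This costs a factor of order $e^{n}$, and the level is high enough
to cancel the growth of the constant in \eqref{eq:gains} below.
\end{remark}

We first treat small claims. Fix $\delta:=10^{-5}$, so that
$C_{0}\delta\le C_{1}\delta=\frac1{10}$.

\begin{proposition}
\label{prop:small}
Let $|H|\le\delta$. Then $Y:=\sum_{k\ge1}K^{(k)}(H)$ converges uniformly
to a semi-martingale with $|Y|\le\frac14$ and $Y_{T}=H$. The process
$Z:=\exp(Y^{\perp})$ is a local martingale with $[Z,S]=0$. The process
$G:=\Pi Y$ is a martingale, $G_{T}=\sum_{k}(\Pi K^{(k)}(H))_{T}$ in
$L^{2}$, and
\begin{equation}
\E_{t}\big[|G_{T}-G_{t}|^{r}\big]\le(2r)^{r}\,\E_{t}\big[|H|^{r}\big],
\qquad 2\le r<\infty.
\label{eq:gains}
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{prop:multi}(i), both $|K^{(k)}|$ and
$\|K^{(k)}\|_{(\infty)}$ are at most $10^{-k}$. So the series converges
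uniformly, and $Y$ and its partial sums $Y^{j}$ are bounded by $\frac14$.
Since $K^{(k)}_{T}=0$ for $k\ge2$, we have $Y_{T}=H$.

By Lemmas \ref{lem:dom} and \ref{lem:garsia}(ii), the total variation of
$B_{m}(K^{(k_{1})},\dots,K^{(k_{m})})$ has $L^{2}$ norm at most
$2\sqrt2\cdot10^{-(k_{1}+\dots+k_{m})}$. Hence
\[
A:=\sum_{m\ge2}\frac1{m!}\sum_{k_{1},\dots,k_{m}\ge1}
B_{m}\big(K^{(k_{1})},\dots,K^{(k_{m})}\big)
\]
converges absolutely in that norm. Grouping terms by the value of
$k_{1}+\dots+k_{m}$ gives $Y_{t}=\E_{t}[H+A_{T}]-A_{t}$. Thus $Y$ is a
semi-martingale and $Y+A$ is a square-integrable martingale.

The same representation for the tail of the series shows that
$[Y-Y^{j}]_{T}\to0$ in $L^{1}$. This gives the series for $G_{T}$. All
jumps of $Y$ and $Y^{j}$ are bounded by one. By telescoping and
\eqref{eq:kw}, the total variation of
$B_{m}(Y,\dots,Y)-B_{m}(Y^{j},\dots,Y^{j})$ is therefore at most
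\[
m\,[Y-Y^{j}]_{T}^{1/2}\max([Y]_{T},[Y^{j}]_{T})^{1/2},
\]
which tends to zero in $L^{1}$. Consequently
\[
A=\sum_{m\ge2}\frac{B_{m}(Y,\dots,Y)}{m!}
=\frac12[Y^{\perp}]^{c}
+\sum_{s\le\cdot}\big(e^{\Delta Y_{s}}-1-\Delta Y_{s}\big).
\]
It\^o's formula gives $\mathrm dZ=Z_{-}\ud(Y^{\perp}+A)$. The process
$Y^{\perp}+A=Y+A-Y_{0}-G$ is a local martingale whose covariation with $S$
vanishes. This proves the assertions about $Z$.

The formula for $A$ also shows that $0\le\mathrm dA\le\mathrm d[Y]$.
It\^o's formula for $Y^{2}$ gives
\[
\E_{\tau}[H^{2}]-Y_{\tau}^{2}
=\E_{\tau}\Big[[Y]_{T}-[Y]_{\tau}-2\int_{(\tau,T]}Y_{-}\ud A\Big]
\ge\frac12\E_{\tau}\big[[Y]_{T}-[Y]_{\tau}\big].
\]
Since $[G]$ is continuous and $\mathrm d[G]\le\mathrm d[Y]$, the variable
$2H^{2}$ dominates $[G]$. In particular $G$ is a square-integrable
martingale. Apply \eqref{eq:davis} to
$\one_{E}(G_{\cdot\vee t}-G_{t})$, for $E\in\F_{t}$, and then Lemma
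\ref{lem:garsia}(ii) with exponent $r/2$. This gives
\[
\E_{t}\big[|G_{T}-G_{t}|^{r}\big]
\le(4r)^{r/2}\E_{t}\big[([G]_{T}-[G]_{t})^{r/2}\big]
\le(4r)^{r/2}r^{r/2}\E_{t}\big[|H|^{r}\big],
\]
which is \eqref{eq:gains}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
Put $N:=n+1$, $H:=F\one_{\{|F|\le\delta\}}$ and $\widetilde H:=F-H$. Let
$Y,Z,G$ be the processes of Proposition \ref{prop:small}. From
\eqref{eq:Psi},
\begin{equation}
|H|^{N}\le\Psi_{n}(F),\qquad
|F|^{r}\one_{\{|F|>\delta\}}\le\delta^{-N}\Psi_{n}(F)\quad(0\le r\le n).
\label{eq:elem}
\end{equation}
The proof has three parts.

\emph{Step 1: comparison of $\Lambda_{t}(F)$ with $Y_{t}$.} Define
\[
\sigma:=\inf\{s\ge t:|G_{s}-G_{t}|\ge N\}\wedge T,\qquad
\Gamma:=G_{\sigma}-G_{t},\qquad X:=F-Y_{\sigma}.
\]
As $G$ is continuous, $\Gamma$ is the gain over $[t,T]$ of a strategy in
$\Theta_{b}$, and $|\Gamma|=N$ on $\{\sigma<T\}$. By \eqref{eq:gains},
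\begin{equation}
\Q^{0}(\sigma<T\,|\,\F_{t})\le N^{-N}\E_{t}\big[|G_{T}-G_{t}|^{N}\big]
\le2^{N}\E_{t}[\Psi_{n}(F)].
\label{eq:stop}
\end{equation}
The local martingale $s\mapsto Z_{(s\vee t)\wedge\sigma}/Z_{t}$ starts at
one and has zero covariation with $S$. Its logarithm is bounded in
absolute value by $N+1$. So its terminal value
\[
\zeta:=\exp(Y_{\sigma}-Y_{t}-\Gamma)
\]
is the density of a measure in $\mathbf M_{b}$, with $\E_{t}[\zeta]=1$ and
$\E_{t}[\zeta\Gamma]=0$. Use this measure in $\underline\Lambda$ and the
gain $\Gamma$ in $\overline\Lambda$. We obtain
\begin{equation}
\E_{t}[\zeta X]\le\underline\Lambda_{t}(F)-Y_{t}
\le\overline\Lambda_{t}(F)-Y_{t}\le\log\E_{t}[\zeta e^{X}]
\le\E_{t}[\zeta(e^{X}-1)].
\label{eq:sandwich}
\end{equation}
On $\{|F|\le\delta\}$ we have $|X|\le\frac14+\delta$, and $X=0$ if also
$\sigma=T$. On $\{|F|>\delta\}$ we use $|X-F|\le\frac14$,
$e^{F}\le e+\Psi_{n}(F)$ and \eqref{eq:elem}. Altogether,
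\[
|X|+|e^{X}-1|\le\one_{\{\sigma<T\}}+8\delta^{-N}\Psi_{n}(F).
\]
With \eqref{eq:stop} this yields
\begin{equation}
\E_{t}\big[\zeta(|X|+|e^{X}-1|)\big]
\le e^{N+1}(2^{N}+8\delta^{-N})\,\E_{t}[\Psi_{n}(F)].
\label{eq:step1}
\end{equation}
By \eqref{eq:sandwich}, the right-hand side also bounds
$|\Lambda_{t}(F)-Y_{t}|$.

\emph{Step 2: the tail of the series for $Y$.} By Theorem
\ref{thm:moment} and $C_{1}\delta=\frac1{10}$,
\[
\Big|Y_{t}-\sum_{k=1}^{n}K^{(k)}_{t}(H)\Big|
\le\sum_{k\ge N}C_{1}^{k}\delta^{k-N}\E_{t}\big[|H|^{N}\big]
\le2C_{1}^{N}\E_{t}[\Psi_{n}(F)].
\]

\emph{Step 3: removal of the truncation.} We claim that, for
$1\le k\le n$,
\begin{equation}
|K^{(k)}_{t}(F)-K^{(k)}_{t}(H)|
\le(2C_{0})^{k}e^{N}\delta^{-N}\E_{t}[\Psi_{n}(F)].
\label{eq:step3}
\end{equation}
For $k=1$ this follows from \eqref{eq:elem}. For $k\ge2$, the difference
is a sum of $2^{k}-1$ terms $K(F_{1},\dots,F_{k})_{t}$. In each of them
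some number $j\ge1$ of arguments equal $\widetilde H$, and the others
equal $H$. Define $r$ by
\[
\frac jr+\frac{k-j}N=1.
\]
Then $r>1$ because $k\ge2$, and $r\le n$ because
$j/r\ge(j+1)/(n+1)\ge j/n$. By Proposition \ref{prop:multi}(ii) and
\eqref{eq:elem}, the term has $L^{1}$ norm at most
\[
C_{0}^{k}e^{N}\|\widetilde H\|_{r}^{j}\|H\|_{N}^{k-j}
\le C_{0}^{k}e^{N}\delta^{-N}\E[\Psi_{n}(F)].
\]
This proves \eqref{eq:step3} in expectation. Applying that to
$\one_{E}F$ for each $E\in\F_{t}$, and using \eqref{eq:local} and
$\Psi_{n}(0)=0$, gives \eqref{eq:step3} itself.

Adding the three steps, and using $N\le2n$, proves the theorem.
\end{proof}

\begin{remark}
\label{rem:cumulants}
If $S$ is constant, then $\Pi=0$ and
$\overline\Lambda_{0}(\alpha F)=\log\E[e^{\alpha F}]$. The theorem then
identifies $n!K^{(n)}_{0}(F)$ with the $n$th cumulant of a bounded $F$.
By continuity the same holds for all $F\in L^{n}$, in agreement with
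\cite{fgr22,fm21}.
\end{remark}

\section{Indifference valuation in a market with continuous prices}
\label{sec:iv}

Now let $\PP$ be the physical measure, on a filtered space as above. The
discounted prices $S$ form a continuous $\R^{d}$-valued semi-martingale.
Let $\mathbf M_{f}$ be the set of equivalent local martingale measures
with finite entropy relative to $\PP$, and assume
$\mathbf M_{f}\ne\emptyset$. As in \cite{ms05,mon13}, the space $\Theta$
of admissible strategies consists of those $S$-integrable $\theta$ for
which $\theta\cdot S$ is a martingale under every $\Q\in\mathbf M_{f}$.

By \cite{fri00,gr02,ks02} (see also \cite[Proposition 1]{ms05}), there is
a unique entropy minimiser $\Q^{0}\in\mathbf M_{f}$, and
\begin{equation}
\frac{\mathrm d\Q^{0}}{\mathrm d\PP}=c\exp((\eta\cdot S)_{T})
\quad\text{for some }c>0,\ \eta\in\Theta.
\label{eq:memm}
\end{equation}
We apply Sections \ref{sec:cum} and \ref{sec:cp} under this measure.

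The seller of $F$ has maximal expected utility
\[
u^{F}_{t}(x):=\esssup_{\theta\in\Theta}
\E^{\PP}_{t}\big[-e^{-\alpha(x+\int_{t}^{T}\theta\ud S-F)}\big].
\]
The indifference price is
$p_{t}(\alpha):=\alpha^{-1}\log(u^{F}_{t}(0)/u^{0}_{t}(0))$. When finite,
it is the solution $p$ of $u^{F}_{t}(x+p)=u^{0}_{t}(x)$. The first part of
the next lemma is \cite[Proposition 3]{ms05}, whose proof does not need a
bounded claim.

\begin{lemma}
\label{lem:rep}
For $F\in L^{1}$,
\begin{equation}
\alpha p_{t}(\alpha)=\essinf_{\theta\in\Theta}
\log\E_{t}\big[e^{\alpha F-\int_{t}^{T}\theta\ud S}\big],
\label{eq:primal}
\end{equation}
and $\underline\Lambda_{t}(\alpha F)\le\alpha p_{t}(\alpha)
\le\overline\Lambda_{t}(\alpha F)$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\alpha\theta+\eta$ is a bijection of $\Theta$. So
\eqref{eq:memm} and Bayes' rule give
\[
-u^{F}_{t}(0)=\frac{\essinf_{\theta\in\Theta}
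\E_{t}[e^{\alpha F-\int_{t}^{T}\theta\ud S}]}
{\E_{t}[e^{-\int_{t}^{T}\eta\ud S}]}.
\]
For $F=0$ the numerator is one, by Jensen's inequality. This proves
\eqref{eq:primal}. The two bounds follow from
$\mathbf M_{b}\subset\mathbf M_{f}$, \eqref{eq:weak} and
$\Theta_{b}\subset\Theta$.
\end{proof}

For $F\in L^{n}$, denote the remainder after $n$ terms by
\[
R^{n}_{t}(\alpha):=p_{t}(\alpha)
-\sum_{k=1}^{n}\alpha^{k-1}K^{(k)}_{t}(F).
\]

\begin{theorem}
\label{thm:main}
Let $S$ be continuous and $\mathbf M_{f}\ne\emptyset$, and take all
moments under the MEMM. With the absolute constant $C$ of Theorem
\ref{thm:control},
\begin{equation}
|R^{n}_{t}(\alpha)|\le\frac{C^{n}}\alpha\,\E_{t}[\Psi_{n}(\alpha F)]
\label{eq:main}
\end{equation}
for all $n\ge1$, $F\in L^{n}$, $\alpha>0$ and $0\le t\le T$. If moreover
$\E[e^{aF}]<\infty$ for some $a>0$, the following hold as
$\alpha\downarrow0$.
\begin{itemize}
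\item[(i)] If $F\in L^{r}$ with $n\le r<n+1$, then
$\sup_{t}\|R^{n}_{t}(\alpha)\|_{1}=o(\alpha^{r-1})$.
\item[(ii)] If $F\in L^{n+1}$, then
$\sup_{t}\|R^{n}_{t}(\alpha)\|_{1}=O(\alpha^{n})$.
\item[(iii)] If $\E[\exp(b|F|^{\beta})]<\infty$ for some $b,\beta>0$, then
there are $c>0$ and integers $n(\alpha)$ such that
\[
\sup_{t}\|R^{n(\alpha)}_{t}(\alpha)\|_{1}
=O\big(\exp(-c\alpha^{-\beta})\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $K^{(k)}(\alpha F)=\alpha^{k}K^{(k)}(F)$, the bound \eqref{eq:main}
follows from Theorem \ref{thm:control} and Lemma \ref{lem:rep}.

For $\alpha\le a$ we have
$\E[e^{\alpha F}\one_{\{\alpha F>1\}}]\le e^{1-a/\alpha}\E[e^{aF}]$. For
$n\le r\le n+1$, the variable
$\alpha^{-r}(|\alpha F|^{n}\wedge|\alpha F|^{n+1})$ is at most $|F|^{r}$,
and it tends to zero if $r<n+1$. So $\E[\Psi_{n}(\alpha F)]$ is
$o(\alpha^{r})$ in case (i) and $O(\alpha^{n+1})$ in case (ii).

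In case (iii) there is $c_{1}$ with $\E[|F|^{N}]\le(c_{1}N)^{N/\beta}$ for
all $N\ge1$. By the Cauchy--Schwarz and Markov inequalities, there is
$c_{2}$ with
\[
\E[e^{\alpha F}\one_{\{\alpha F>1\}}]
\le c_{2}\exp(-b\alpha^{-\beta}/2),\qquad\alpha\le a/2.
\]
Take $N=n(\alpha)+1:=\lfloor\gamma\alpha^{-\beta}\rfloor$, where
$\gamma>0$ is so small that $C(c_{1}\gamma)^{1/\beta}\le1/e$ and
$\gamma\log C\le b/4$. For small $\alpha$, \eqref{eq:main} gives
\[
\alpha\|R^{n(\alpha)}_{t}(\alpha)\|_{1}
\le e^{-N}+c_{2}\exp(-b\alpha^{-\beta}/4),
\]
which proves (iii).
\end{proof}

\begin{remark}
Let $\theta\in\Theta$ with $\int_{t}^{T}\theta\ud S\in L^{n}$. The
remainder $R^{n}_{t}(\alpha)$ is unchanged when $F$ is replaced by
$F-\E_{t}[F]-\int_{t}^{T}\theta\ud S$. So the right-hand side of
\eqref{eq:main} may be evaluated at any such hedged position.

Also, suppose that $\mathrm d\Q^{0}/\mathrm d\PP\in L^{q}(\PP)$ for some
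$q>1$. Then H\"older's inequality turns the exponential moments under
$\PP$ assumed in \cite[(4.1)]{mon13} into exponential moments under
$\Q^{0}$, and (iii) applies with $\beta=1$.
\end{remark}

\subsection{The first coefficients}

Let $L:=(K^{(1)})^{\perp}$ be the unhedgeable part of $F$. If
$F\in L^{n}$ with $n\ge2$, then $L_{T}\in L^{n}$ by \eqref{eq:burk} and
\eqref{eq:davis}, and $K^{(k)}(F)=K^{(k)}(L_{T})$ for $2\le k\le n$. By
definition,
\[
K^{(2)}_{t}=\tfrac12\E_{t}\big[[L]_{T}-[L]_{t}\big],
\]
which is the correction in \eqref{eq:mon}.

Compare the recursion for $L_{T}$ with the one obtained by setting
$\Pi=0$. Since $B_{2}(L,Y)=[L,Y]$ for every $Y$, they agree up to $n=3$.
At $n=4$ they differ only in the term $\frac12D_{2}(K^{(2)},K^{(2)})$. Let
$g:=2(\Pi K^{(2)})_{T}$, the hedgeable part of $[L]_{T}$. If $F\in L^{4}$
and $\E[e^{aF}]<\infty$ for some $a>0$, Remark \ref{rem:cumulants} and
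Theorem \ref{thm:main}(i) give
\begin{align*}
p_{0}(\alpha)={}&\E[F]+\frac\alpha2\E[L_{T}^{2}]
+\frac{\alpha^{2}}6\E[L_{T}^{3}]\\
&+\frac{\alpha^{3}}{24}\Big(\E[L_{T}^{4}]-3\E[L_{T}^{2}]^{2}
-3\E[g^{2}]\Big)+o(\alpha^{3}).
\end{align*}
The price thus departs from the cumulant series of $L_{T}$ at order
$\alpha^{3}$ at the earliest, where the seller gains by hedging the
quadratic variation of $L$.

\subsection{The hedge}

The projections $\Pi K^{(k)}$ give the expansion of the hedging gains.
Condition \eqref{eq:nearopt} below holds for the optimal hedge whenever
one exists, and always for suitable near-minimisers.

\begin{proposition}
\label{prop:hedge}
In the setting of Theorem \ref{thm:main}, let $l\ge1$, $F\in L^{2l+2}$ and
$\E[e^{aF}]<\infty$ for some $a>0$. Suppose that
$\theta^{\alpha}\in\Theta$ satisfy
\begin{equation}
\frac1\alpha\log\E\big[e^{\alpha(F-(\theta^{\alpha}\cdot S)_{T})}\big]
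\le p_{0}(\alpha)+O(\alpha^{2l+1}).
\label{eq:nearopt}
\end{equation}
Then
\[
\Big\|(\theta^{\alpha}\cdot S)_{T}
-\sum_{k=1}^{l}\alpha^{k-1}(\Pi K^{(k)}(F))_{T}\Big\|_{1}=O(\alpha^{l}).
\]
\end{proposition}

\begin{proof}
Use the notation of the proof of Theorem \ref{thm:control} for the claim
$\alpha F$, with $t=0$ and $N=2l+2$. Then
$\E[\Psi_{N-1}(\alpha F)]=O(\alpha^{N})$. Put
$\Xi:=X+\Gamma-\alpha(\theta^{\alpha}\cdot S)_{T}$. By \eqref{eq:nearopt},
\eqref{eq:sandwich} and \eqref{eq:step1},
\[
\E[\zeta e^{\Xi}]
=\E\big[e^{\alpha(F-(\theta^{\alpha}\cdot S)_{T})-Y_{0}}\big]
\le1+O(\alpha^{N}),\qquad
\E[\zeta\Xi]=\E[\zeta X]=O(\alpha^{N}).
\]
Now $\zeta\ge e^{-N-1}$ and $e^{x}-1-x\ge\frac13(x^{2}\wedge|x|)$. Hence
$\E[\Xi^{2}\wedge|\Xi|]=O(\alpha^{N})$, and so
$\|\Xi\|_{1}=O(\alpha^{l+1})$. By \eqref{eq:step1} and \eqref{eq:stop},
\[
\|X\|_{1}=O(\alpha^{N}),\qquad
\|G_{T}-\Gamma\|_{1}\le\|G_{T}\|_{2}\,\Q^{0}(\sigma<T)^{1/2}
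=O(\alpha^{l+1}).
\]
Therefore
$\|\alpha(\theta^{\alpha}\cdot S)_{T}-G_{T}\|_{1}=O(\alpha^{l+1})$.

It remains to expand $G_{T}=\sum_{k}(\Pi K^{(k)}(H))_{T}$. We use
$\|(\Pi K)_{T}\|_{2}\le\|K\|_{(2)}$ and Proposition \ref{prop:multi}(i).
The terms with $k>l$ contribute at most
\[
\sum_{k>l}C_{0}^{k}\|H\|_{2k}^{k}
\le\sum_{k>l}C_{0}^{k}\delta^{k-l-1}\|H\|_{N}^{l+1}=O(\alpha^{l+1}).
\]
For $k\le l$, expand $K^{(k)}(\alpha F)-K^{(k)}(H)$ as in Step 3, now
choosing $r$ by $j/r+(k-j)/N=\frac12$. Then $2\le r\le N$, so
$|\widetilde H|^{r}\le\delta^{-N}|\alpha F|^{N}$. Each term thus has
$\|\cdot\|_{(2)}$ at most
$C_{0}^{k}(\delta^{-N}\E[|\alpha F|^{N}])^{1/2}=O(\alpha^{l+1})$.
Dividing by $\alpha$ gives the result.
\end{proof}

\section{Applications}
\label{sec:app}

We give one application to basis risk. We then use a solvable market to
show that the preceding bounds are sharp.

\begin{example}[Buying a lookback option on a non-traded asset]
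In the market of Section \ref{sec:iv}, let a non-traded price satisfy
$\mathrm dY=Y(\nu\ud t+\beta\cdot\mathrm dW)$. Here $W$ is a
$\Q^{0}$-Brownian motion and $\nu,\beta$ are bounded predictable
processes. The buyer's price of the lookback put of
\cite[Section 6]{mon13} is $-p(\alpha)$ for the claim
\[
F=-\big(\max_{t\le T}Y_{t}-Y_{T}\big).
\]
With lognormal tails, $|F|$ has no exponential moment, so
$\E_{\cdot}[F]$ is not in BMO. However, $F\le0$ and
$\E[|F|^{N}]\le e^{cN^{2}}$ for some $c>0$ and all $N\ge1$. Hence
\[
\alpha|R^{N-1}_{0}(\alpha)|\le(C\alpha)^{N}e^{cN^{2}},\qquad N\ge2,
\]
and the expansion holds to every order. Choosing
$N=\lfloor\log(1/(C\alpha))/(2c)\rfloor$ gives an error
$O(\exp(-c'\log^{2}(1/\alpha)))$ for some $c'>0$.
\end{example}

\subsection{Sharpness in a market with two Brownian motions}

Let $T=2$, let $W=(W^{1},W^{2})$ be a $\Q^{0}$-Brownian motion with its
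augmented filtration, and let $S=\mathcal E(W^{1})$. The non-traded asset
is $\mathcal E(W^{2})$. Put
\[
\mathcal G:=\sigma(W^{1}_{s}:s\le1),\qquad U:=W^{2}_{2}-W^{2}_{1}.
\]
Let $\mathrm d\PP/\mathrm d\Q^{0}$ be proportional to $e^{-\chi}$, where
$\chi\ge0$ is integrable and $\mathcal G$-measurable. Except in Example
\ref{ex:counter}, we take $\chi=0$.

\begin{lemma}
\label{lem:solv}
In this market $\Q^{0}$ is the MEMM. For every integrable
$\mathcal G\vee\sigma(U)$-measurable $F$,
\[
\alpha p_{0}(\alpha)=\E\big[\log\E[e^{\alpha F}|\mathcal G]\big]
\in(-\infty,\infty].
\]
\end{lemma}

\begin{proof}
Under every equivalent local martingale measure $\Q$, the process $W^{1}$
is a Brownian motion in the full filtration, by L\'evy's theorem. Thus
$\Q=\Q^{0}$ on $\mathcal G$. The entropies of $\Q$ relative to $\PP$ and
to $\Q^{0}$ therefore differ by a constant, so $\Q^{0}$ is the MEMM.
Moreover, by martingale representation for $W^{1}$, every centred
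integrable $\mathcal G$-measurable variable equals $(\theta\cdot S)_{T}$
for some $\theta\in\Theta$.

Let $\ell:=\log\E[e^{\alpha F}|\mathcal G]\ge\alpha\E[F|\mathcal G]$. If
$\E[\ell]<\infty$, the gain $\ell-\E[\ell]$ in \eqref{eq:primal} gives
$\alpha p_{0}(\alpha)\le\E[\ell]$.

For the converse we may assume that $F$ is bounded above, by monotonicity
of the price and monotone convergence. Put
$\mathrm d\Q/\mathrm d\Q^{0}:=e^{\alpha F-\ell}$. Its density process
equals one on $[0,1]$, and is afterwards a stochastic integral with
respect to $W^{2}$. So $\Q$ is a local martingale measure. It has finite
entropy because $\E^{\Q}[|\ell|]=\E[|\ell|]<\infty$. For
$\theta\in\Theta$, Jensen's inequality gives
\[
\log\E[e^{\alpha F-(\theta\cdot S)_{T}}]
=\log\E^{\Q}[e^{\ell-(\theta\cdot S)_{T}}]\ge\E[\ell].\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $\mu$ be a probability law on $\R$ with finite mean. In the market
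above there are claims $F$, $F_{+}$, $F_{-}$ with law $\mu$ which have the
following properties, for every $n\ge1$ with $\int|x|^{n}\ud\mu<\infty$.
\begin{itemize}
\item[(i)] If $n$ is even, then
\[
|K^{(n)}_{0}(F)|\ge\frac2{n\pi^{n}}\,\E\big[|F-\E[F]|^{n}\big].
\]
Hence, if $\mu$ has all moments and unbounded support, the series
$\sum_{k}\alpha^{k-1}K^{(k)}_{0}(F)$ diverges for every $\alpha>0$.
\item[(ii)] For the claim $F$ and all $\alpha>0$,
\[
\alpha|R^{n}_{0}(\alpha)|\ge\tfrac12\,
(\mu\otimes\mu)\{(x,y):|x-y|\ge2\pi/\alpha\}.
\]
\item[(iii)] If $\int e^{ax}\ud\mu=\infty$ for all $a>0$, the price of
$F_{+}$ is infinite for every $\alpha$. Otherwise, as
$\alpha\downarrow0$, the remainders for $F_{\pm}$ satisfy
\[
\alpha\max_{\pm}|R^{n}_{0}(\alpha;F_{\pm})|
\ge c_{n}\int\Psi_{n}(\alpha x)\ud\mu(x)-O(\alpha^{n+1}),
\]
where $c_{n}>0$ depends only on $n$.
\end{itemize}
In particular, for such $n$, the estimate
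$R^{n}_{0}(\alpha)=O(\alpha^{n})$ holds for all markets of Section
\ref{sec:iv} and all claims with $\Q^{0}$-law $\mu$ if and only if
\[
\int|x|^{n+1}\ud\mu<\infty\quad\text{and}\quad
\int e^{ax}\ud\mu<\infty\ \text{ for some }a>0.
\]
\end{theorem}

\begin{proof}
Let $X,X'$ be independent $\mathcal G$-measurable variables with law
$\mu$. Put
\[
F:=X\one_{\{U>0\}}+X'\one_{\{U\le0\}},\qquad\xi:=(X-X')/2.
\]
With $b_{j}:=(j-\frac12)\pi$, Lemma \ref{lem:solv} and the product formula
for $\cosh$ give
\[
\alpha p_{0}(\alpha)-\alpha\E[F]=\E[\log\cosh(\alpha\xi)]
=\sum_{j\ge1}\E\big[\log(1+\alpha^{2}\xi^{2}/b_{j}^{2})\big].
\]
For bounded $\mu$, compare this with Theorem \ref{thm:main}(ii). We find
that $K^{(k)}_{0}(F)=0$ for odd $k\ge3$, and
\[
K^{(2l)}_{0}(F)=\frac{(-1)^{l-1}}l\,\E[\xi^{2l}]\sum_{j\ge1}b_{j}^{-2l}.
\]
These identities extend to general $\mu$, for orders $k\le n$, by
truncation of $X,X'$ and continuity of $K^{(k)}_{0}$ on $L^{k}$. Keep the
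term $j=1$, and use Jensen's inequality in the form
$\E[|X-X'|^{n}]\ge\E[|X-\E[X]|^{n}]$. This gives the bound in (i).
Divergence follows because $\|F-\E[F]\|_{n}\to\infty$ for unbounded $F$.

With $l:=\lfloor n/2\rfloor$, Taylor's formula for the logarithm gives
\[
\alpha R^{n}_{0}(\alpha)=(-1)^{l}\sum_{j\ge1}
\E\bigg[\int_{0}^{\alpha^{2}\xi^{2}/b_{j}^{2}}\frac{u^{l}}{1+u}\ud
u\bigg].
\]
On $\{\alpha|\xi|\ge\pi\}$, the integral for $j=1$ is at least
$\int_{1}^{4}(1+u)^{-1}\ud u>\frac12$. This proves (ii).

For (iii), let $\R_{+}:=[0,\infty)$ and $\R_{-}:=(-\infty,0)$. If
$\mu(\R_{\pm})=0$, put $F_{\pm}:=X$; that half-line plays no further role.
Otherwise, let $X_{\pm}$ be a function of $U$ with law
$\mu(\,\cdot\,|\R_{\pm})$, and put
\[
F_{\pm}:=X\one_{\{X\notin\R_{\pm}\}}+X_{\pm}\one_{\{X\in\R_{\pm}\}}.
\]
By Lemma \ref{lem:solv}, the price of this claim satisfies
\[
\alpha p_{0}(\alpha)=\alpha\E[X\one_{\{X\notin\R_{\pm}\}}]
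+\mu(\R_{\pm})\log\E[e^{\alpha X_{\pm}}].
\]
This proves the first assertion of (iii).

Now assume that $\int e^{ax}\ud\mu<\infty$ for some $a>0$. Let
$\rho_{n}(x):=e^{x}-\sum_{k=0}^{n}x^{k}/k!$. This function has constant
sign on each half-line and vanishes only at zero. Comparison at $0$ and at
$\pm\infty$ shows that $|\rho_{n}|/\Psi_{n}$ lies between positive
constants depending only on $n$. In particular
$\E[\rho_{n}(\alpha X_{\pm})]=o(\alpha^{n})$, as in the proof of Theorem
\ref{thm:main}(i). Expanding the logarithm, we find a polynomial $P$ of
degree at most $n$ with
\[
\alpha p_{0}(\alpha)=P(\alpha)
+(1+o(1))\int_{\R_{\pm}}\rho_{n}(\alpha x)\ud\mu(x)+O(\alpha^{n+1}).
\]
By Theorem \ref{thm:main}(i) with $r=n$, we have
$P(\alpha)=\sum_{k\le n}\alpha^{k}K^{(k)}_{0}(F_{\pm})$. One of the two
half-lines carries at least half of $\int|\rho_{n}(\alpha x)|\ud\mu(x)$,
and (iii) follows.

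In the final assertion, sufficiency is Theorem \ref{thm:main}(ii).
Necessity follows from (iii) and Fatou's lemma, since
$\alpha^{-n-1}\Psi_{n}(\alpha x)\to|x|^{n+1}$.
\end{proof}

Part (ii) holds uniformly in $n$. Applied to the law with
$\mu((-\infty,-x])=\exp(-x^{\beta})$ for $x\ge0$, it shows that the rate
in Theorem \ref{thm:main}(iii) is optimal up to the value of $c$, however
the truncation order is chosen.

\begin{example}[Square-integrability does not give $O(\alpha^{2})$]
\label{ex:counter}
Let $\mathcal N$ be the standard normal distribution function, and put
\[
h:=\exp\big((W^{1}_{1})^{2}/5\big),\qquad\chi:=h^{2},\qquad
F:=-2h\,\mathcal N(U).
\]
Then $F\in L^{r}$ exactly when $r<5/2$. Under $\PP$, the process $W^{1}$
acquires a locally Lipschitz drift on $[0,1]$, so this is an It\^o market
of the kind considered in \cite{mon13}.

Since $|F|\le2h$, the claim has all exponential moments under $\PP$, and
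it is square-integrable under every equivalent local martingale measure.
It is a smooth function of finitely many values of $W$. The mean value
theorem and $(x+y)^{2}\le1.1x^{2}+11y^{2}$ give, for every path $w$,
\[
|F(W+w)-F(W)|\le c\,e^{0.242(W^{1}_{1})^{2}}\,
\|w\|_{\infty}e^{3\|w\|_{\infty}^{2}},
\]
and the random factor is in $L^{2}$. So $F$ satisfies condition (4.1) of
\cite{mon13} and, as a functional of the $\Q^{0}$-Brownian motion,
Assumption 2.1 of that paper.

As $\mathcal N(U)$ is uniform on $[0,1]$, Lemma \ref{lem:solv} gives
\[
\alpha p_{0}(\alpha)=\alpha\E[F]+\frac{\alpha^{2}}6\E[h^{2}]
-\E[q(\alpha h)],\qquad q(x):=\frac{x^{2}}6-\log\frac{\sinh x}x.
\]
The product formula for $\sinh$ shows that $q$ is positive and increasing
on $(0,\infty)$, with $q(x)\le x^{2}/6$ and $q(x)=o(x^{2})$ at zero. Hence
$\E[q(\alpha h)]=o(\alpha^{2})$, and Theorem \ref{thm:main}(i) identifies
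$\alpha R^{2}_{0}(\alpha)=-\E[q(\alpha h)]$. Thus
\[
\alpha|R^{2}_{0}(\alpha)|\ge q(1)\,\Q^{0}(h\ge1/\alpha)
=\alpha^{5/2+o(1)}.
\]
Theorem \ref{thm:main}(i) gives the matching upper bound. The error in
\eqref{eq:mon} at $t=0$ therefore has size $\alpha^{3/2+o(1)}$.
\end{example}

\section{Conclusions}

When traded prices are continuous, the exponential indifference price
expands in hedged cumulants, with bounds which depend only on the
conditional law of the claim under the MEMM. The bounds identify the laws
for which the error $O(\alpha^{n})$ holds in every such market. They also
give the best accuracy that can be guaranteed for tails of the form
$\exp(-x^{\beta})$, where the series may diverge. We have not tried to
optimise the constants. Continuity of $S$ enters both the recursion and
the stopping argument, so the first-order results of \cite{kr11,mt15} for
traded prices with jumps are not covered.

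{\small
\begin{thebibliography}{99}

\bibitem{aks26} M.~Anthropelos, C.~Kardaras and C.~Stefanakis,
\emph{Log-optimality with small liability stream}, arXiv:2601.14139, 2026.

\bibitem{bech06} D.~Becherer, \emph{Bounded solutions to backward SDE's
with jumps for utility optimization and indifference hedging}, Ann. Appl.
Probab., 16 (2006), pp.~2027--2054.

\bibitem{bd98} M.~Bou\'e and P.~Dupuis, \emph{A variational representation
for certain functionals of Brownian motion}, Ann. Probab., 26 (1998),
pp.~1641--1659.

\bibitem{burk88} D.~L. Burkholder, \emph{Sharp inequalities for
martingales and stochastic integrals}, Ast\'erisque, 157--158 (1988),
pp.~75--94.

\bibitem{ck91} E.~Carlen and P.~Kr\'ee, \emph{$L^{p}$ estimates on
iterated stochastic integrals}, Ann. Probab., 19 (1991), pp.~354--368.

\bibitem{davis76} B.~Davis, \emph{On the $L^{p}$ norms of stochastic
integrals and other martingales}, Duke Math. J., 43 (1976), pp.~697--704.

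\bibitem{davis06} M.~H.~A. Davis, \emph{Optimal hedging with basis risk},
in From Stochastic Calculus to Mathematical Finance, Springer, 2006,
pp.~169--187.

\bibitem{dm82} C.~Dellacherie and P.-A. Meyer, \emph{Probabilities and
Potential B}, North-Holland, 1982.

\bibitem{fri00} M.~Frittelli, \emph{The minimal entropy martingale measure
and the valuation problem in incomplete markets}, Math. Finance, 10
(2000), pp.~39--52.

\bibitem{fgr22} P.~K. Friz, J.~Gatheral and R.~Radoi\v ci\'c,
\emph{Forests, cumulants, martingales}, Ann. Probab., 50 (2022);
arXiv:2002.01448.

\bibitem{fm21} M.~Fukasawa and K.~Matsushita, \emph{Realized cumulants for
martingales}, Electron. Commun. Probab., 26 (2021); arXiv:2010.08293.

\bibitem{garsia73} A.~M. Garsia, \emph{Martingale Inequalities: Seminar
Notes on Recent Progress}, Benjamin, 1973.

\bibitem{gr02} P.~Grandits and T.~Rheinl\"ander, \emph{On the minimal
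entropy martingale measure}, Ann. Probab., 30 (2002), pp.~1003--1038.

\bibitem{han26} J.~Hanetho, \emph{Restricted entropic and quadratic
hedging in the small-risk-aversion limit}, arXiv:2610.12594, 2026.

\bibitem{ks02} Y.~M. Kabanov and C.~Stricker, \emph{On the optimal
portfolio for the exponential utility maximization: remarks to the
six-author paper}, Math. Finance, 12 (2002), pp.~125--134.

\bibitem{kr11} J.~Kallsen and T.~Rheinl\"ander, \emph{Asymptotic
utility-based pricing and hedging for exponential utility}, Statist.
Decisions, 28 (2011), pp.~17--36.

\bibitem{kp16} D.~Kramkov and S.~Pulido, \emph{Stability and analytic
expansions of local solutions of systems of quadratic BSDEs with
applications to a price impact model}, SIAM J. Financial Math., 7 (2016);
arXiv:1410.6144.

\bibitem{lrv23} H.~Lacoin, R.~Rhodes and V.~Vargas, \emph{A probabilistic
approach of ultraviolet renormalization in the boundary Sine-Gordon
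model}, Probab. Theory Related Fields, 185 (2023), pp.~1--40.

\bibitem{ms05} M.~Mania and M.~Schweizer, \emph{Dynamic exponential
utility indifference valuation}, Ann. Appl. Probab., 15 (2005),
pp.~2113--2143.

\bibitem{mt15} C.~M\'enass\'e and P.~Tankov, \emph{Asymptotic indifference
pricing in exponential L\'evy models}, arXiv:1502.03359, 2015.

\bibitem{mon13} M.~Monoyios, \emph{Malliavin calculus method for
asymptotic expansion of dual control problems}, SIAM J. Financial Math., 4
(2013); arXiv:1209.6497.

\end{thebibliography}
}

\end{document}
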